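# NONLINEAR MINIMAX ESTIMATION AND FILTERING FOR LINEAR MULTIVARIATE MODELS WITH MIXED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear, possibly singular, observation model is studied. The mean of its input lies in a centrally symmetric convex compact set, the covariance lies in a convex compact set, and the distribution is otherwise unknown. The minimax mean-square error over all Borel estimators is proved to lie between one half and twice the value of an explicit finite-dimensional convex program. Both constants are sharp, and the dual solution yields a nearly minimax estimator. For each such set of means, the largest loss caused by using linear estimates is found within a factor of four. Stable time-invariant systems with white noise of unknown law and a nonrandom disturbance in a Euclidean ball are then examined under the time-averaged criterion. Linear smoothers are minimax within a factor of three, whereas for causal linear filters no factor is valid for all systems.

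**Keywords:** minimax techniques, nonlinear estimation, mixed uncertainty, duality, modulus of continuity, singular systems, filtering.

## 1. INTRODUCTION

This paper concerns linear models with *mixed uncertainty*, whose input is the sum of a bounded nonrandom vector and a noise specified only through its first two moments. Pankov and Siemenikhin, in the work cited below as PS, find the best *linear* estimate for such models by dual optimization. They point out that in the purely stochastic case it is also minimax among nonlinear estimates. For mixed models, two questions remain: what accuracy can an arbitrary estimator attain, and when do linear estimates come close to it?

The closest known answers concern the following situations:

a) Without noise, the optimal error is comparable with the diameter of the set of indistinguishable signals (Micchelli and Rivlin, 1977).

b) For Gaussian noise and a scalar signal, the risk is governed by a modulus of continuity, and affine estimates are nearly minimax (Donoho, 1994).

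c) For Gaussian noise and an intersection of $k$ concentric ellipsoids, linear estimates lose at most a factor logarithmic in $k$ and in the ratio of the signal size to the risk (Juditsky and Nemirovski, 2018).

d) For direct observations in Gaussian noise, the risk over a convex set is given by local entropy (Neykov, 2023). The finite-variance version requires a number of independent observations at least of the order of the largest local entropy (Peng *et al.*, 2026).

The first contribution of this paper is a constant-factor formula for the nonlinear minimax risk in the model of PS (Theorem 1). The uncertainty sets are assumed convex, with the set of means centrally symmetric. The matrices and dimensions are arbitrary. The same method shows that suitably weighted constrained least squares is nearly minimax (Theorem 2), and it identifies the sets of means for which linear estimates are nearly minimax in every model (Theorem 3).

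The second contribution concerns stable time-invariant systems with white noise and a nonrandom disturbance in a Euclidean ball. Under the time-averaged criterion, nonlinearity gains at most a factor of three in smoothing (Theorem 5). In filtering it can gain an arbitrarily large factor, even for regular systems and the worst noise law (Theorem 6).

Several ideas are borrowed. A noise that imitates the signal is familiar from arbitrarily varying channels (Csiszár and Narayan, 1988). Deriving an estimator from the dual of a lower bound follows Donoho (1994) and Polyanskiy and Wu (2019). The upper bound in Theorem 1 uses the ball-intersection argument behind the theorem of Kirszbraun (1934). The proofs are collected in the Appendix.

## 2. MULTIVARIATE MODEL WITH MIXED UNCERTAINTY

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_2$ is the Frobenius norm, and $\|e\|_Q^2=e^\top Qe$. Matrix inequalities refer to the semidefinite order. For a set $\mathcal S$ of positive-semidefinite matrices,
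$$\mathcal S^\downarrow=\{S:\ O\le S\le S'\text{ for some }S'\in\mathcal S\}.$$

The vector $x$ is to be estimated from $y$, where
$$x=\Phi\rho,\qquad y=\Psi\rho,\qquad \rho=\theta+\xi\in\mathbb R^q. \tag{1}$$
The class $\mathcal P$ of *feasible distributions* is defined by the conditions
$$\theta\in\mathcal M\text{ is nonrandom},\qquad \mathsf E\xi=0,\qquad \mathsf{cov}\,\xi\in\mathcal R.$$
Throughout, $\mathcal M=-\mathcal M$ is convex and compact, and $\mathcal R$ is a convex compact set of positive-semidefinite matrices. No rank condition is imposed. The noise lies almost surely in the subspace $\mathcal L=\sum_{R\in\mathcal R}\mathrm{im}[R]$.

The model of PS has additional terms $\Phi_0\rho_0$ in $x$ and $\Psi_0\rho_0$ in $y$, with an arbitrary square-integrable random vector $\rho_0$. Under their identifiability condition $\Phi_0=\Phi_0\Psi_0^+\Psi_0$, it is equivalent to (1) with the matrices
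$$\widetilde\Phi=\Phi-\Phi_0\Psi_0^+\Psi,\qquad \widetilde\Psi=(I-\Psi_0\Psi_0^+)\Psi.$$
Indeed, $x=\Phi_0\Psi_0^+y+\widetilde\Phi\rho$, and $\widetilde\Psi\rho$ is a linear function of $y$. Conversely, the choice $\rho_0=-\Psi_0^+\Psi\rho$ gives $x=\widetilde\Phi\rho$ and $y=\widetilde\Psi\rho$.

## 3. NONLINEAR MINIMAX ESTIMATION PROBLEM

**Definition 1.** The *minimax risk* is
$$J^*=\inf_f\sup_{\mathcal P}\mathsf E\|f(y)-x\|^2,$$
where $f$ ranges over Borel maps. The same infimum over linear maps is denoted by $\hat J$.

Put $\mathcal T=\mathrm{co}\{\theta\theta^\top:\theta\in\mathcal M\}$. The minimax theorem gives the duality relation used in PS:
$$\hat J=\max_{T\in\mathcal T,\,R\in\mathcal R}\ \min_F\ \mathrm{tr}\big[(\Phi-F\Psi)(T+R)(\Phi-F\Psi)^\top\big]. \tag{2}$$
The nonlinear problem is governed by another program over the same sets.

**Definition 2.** The *matrix modulus* $\Omega$ is the maximum of $\mathrm{tr}[\Phi K\Phi^\top]$, where $K=T+C+C^\top+S$, subject to
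$$\begin{pmatrix}T&C\\C^\top&S\end{pmatrix}\ge O,\qquad T\in\mathcal T,\qquad S\in\mathcal R^\downarrow,\qquad \Psi K\Psi^\top=O. \tag{3}$$

Thus, $\Omega$ is the largest mean-square signal produced by a random element of $\mathcal M$ together with a noise that cancels it in the observation.

Introduce the set of inputs consistent with $y$,
$$\mathcal C(y)=\{(\theta,\xi)\in\mathcal M\times\mathcal L:\ \Psi(\theta+\xi)=y\},$$
and, for $Q\ge O$, the functionals
$$c(Q)=\sup_{(h,e)\in\mathcal C(0)}\big\{\|\Phi(h+e)\|^2-\|e\|_Q^2\big\},\qquad r(Q)=\max_{R\in\mathcal R}\mathrm{tr}[QR].$$

**Theorem 1.** Under the assumptions of Section 2, the following assertions hold.

1) The minimax risk satisfies
$$\tfrac12\,\Omega\le J^*\le2\,\Omega, \tag{4}$$
and neither constant can be improved.

2) The dual problem has a solution $\hat Q$, and there is no duality gap:
$$\Omega=\min_{Q\ge O}\{c(Q)+r(Q)\}. \tag{5}$$

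3) The estimate
$$\hat x=\arg\min_u\ \sup_{(\theta,\xi)\in\mathcal C(y)}\big\{\|u-\Phi(\theta+\xi)\|^2-\|\xi\|_{\hat Q}^2\big\} \tag{6}$$
is well defined and Borel, and its worst-case risk is at most $2\Omega\le4J^*$.

So dual optimization extends to nonlinear estimation, and singular models need no regularization. As with (2), the computational difficulty depends on the description of $\mathcal T$. No polynomial-time algorithm is claimed.

A simpler estimate suffices if larger constants are accepted. Let $(\theta_Q,\xi_Q)$ be the least-norm minimizer of $\|\xi\|_Q$ over $\mathcal C(y)$. Call $\hat x_Q=\Phi(\theta_Q+\xi_Q)$ the *constrained least-squares estimate with weight $Q$*.

**Theorem 2.** Under the same assumptions:

1) The worst-case mean-square error of $\hat x_{\hat Q}$ is at most $4\Omega\le8J^*$.

2) For every seminorm $|\cdot|$ and every nondecreasing $\ell:[0,\infty)\to[0,\infty)$, there is $Q\ge O$ such that
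$$\sup_{\mathcal P}\mathsf E\,\ell\big(\tfrac14|\hat x_Q-x|\big)\le2\inf_f\sup_{\mathcal P}\mathsf E\,\ell\big(|f(y)-x|\big).$$

The second assertion includes the probability criterion $\ell(s)=\mathbf 1\{s>t\}$. Note that the weight is a dual multiplier and need not be an inverse covariance.

## 4. EFFICIENCY OF LINEAR ESTIMATES

Assume that $\mathcal M\ne\{0\}$, and let $\|\cdot\|_{\mathcal M}$ be its gauge.

**Definition 3.** Put
$$\lambda(\mathcal M)=\min\{\lambda\ge1:\ \mathcal T^\downarrow\subseteq\lambda\mathcal T\},\qquad \tau(\mathcal M)=\max_{T\in\mathcal T}\mathsf E\|g_T\|_{\mathcal M}^2,$$
where $g_T\sim N(0,T)$.

The number $\tau$ is the squared Gaussian type 2 constant of the gauge.

**Theorem 3.** Fix $\mathcal M$, and let the supremum below range over all $\Phi,\Psi,\mathcal R$ for which $J^*>0$. Then
$$\tfrac12\lambda(\mathcal M)\le\sup\hat J/J^*\le2\lambda(\mathcal M).$$
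Moreover, $\lambda\le\tau$. For an ellipsoid $\lambda=1$, and for an intersection of $k$ centered ellipsoids $\tau\le4\ln(\sqrt2\,k)$.

Hence linear estimates are nearly minimax in all observation models exactly when $\mathcal T$ is nearly closed under decreasing a matrix. The inequality $\lambda\le\tau$ is a form of the extension theorem of Maurey (1974).

## 5. PARTICULAR CASES

**Example 5.1** (*Regression with bounded parameters*). Let $x=A\theta$ and $y=B\theta+\xi$, where $\theta\in\Theta$ and $\mathsf{cov}\,\xi\in\mathcal R_\xi$. Both sets are convex and compact, and $\Theta=-\Theta$. With $\mathcal T=\mathrm{co}\{\theta\theta^\top:\theta\in\Theta\}$, program (3) becomes
$$\Omega=\max\{\mathrm{tr}[ATA^\top]:\ T\in\mathcal T,\ R\in\mathcal R_\xi,\ BTB^\top\le R\}. \tag{7}$$
If $R=\sigma^2I$ and $T$ is restricted to the matrices $\theta\theta^\top$, then (7) turns into the squared classical modulus $\max\{\|A\theta\|^2:\theta\in\Theta,\ \|B\theta\|\le\sigma\}$.

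**Example 5.2** (*Diagonal models*). In Example 5.1, let $A$, $B$ and the known covariance $R$ be diagonal, with entries $a_i,b_i,r_i$. Let $\Theta$ be invariant under sign changes of the coordinates. Then
$$\hat J\le2J^*.$$
Indeed, the minimax theorem for diagonal $F$, followed by the choice $F_{ii}=0$ or $a_i/b_i$, gives $T\in\mathcal T$ such that
$$\hat J\le\sum_i a_i^2t_i,\qquad t_i=\min\{T_{ii},r_i/b_i^2\}.$$
Here $t_i=T_{ii}$ if $b_i=0$. Shrinking coordinates and randomizing signs shows that $\mathrm{diag}[t_i]\in\mathcal T$. This matrix is feasible in (7), so $\hat J\le\Omega$.

**Example 5.3** (*Sharpness of the constants*). Let $\Theta$ be the unit $\ell_1$-ball in $\mathbb R^p$, and let $A=I$.

a) Take $B=I$ and $R=I/p$. Then $\Omega=1$, attained at $T=I/p$. The estimate $y/2$ has risk $1/2$, so $J^*=\hat J=\Omega/2$. In this model the squared classical modulus is only $1/p$, and the Gaussian minimax risk tends to zero as $p\to\infty$ (Donoho and Johnstone, 1994).

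b) Take $y=\sum_i\theta_i$ without noise. Then $\Omega=1/2$. All standard basis vectors give the same observation, so the uniform prior on them yields $J^*\ge1-1/p$. Hence $J^*/\Omega\to2$.

## 6. MINIMAX SMOOTHING AND FILTERING

Let $x=\mathrm{col}[x_1,\dots,x_N]$ and $y=\mathrm{col}[y_1,\dots,y_N]$ in (1). A filter estimates $x_t$ from $y_1,\dots,y_t$. Applying Theorem 1 for each $t$ gives a filter that is minimax within a factor of four at every separate instant. For the summed error used in PS, one has the following bound.

**Theorem 4.** Let $\mathcal M\neq\{0\}$. If both infima in Definition 1 are restricted to filters, then $\hat J\le13\,\tau(\mathcal M)J^*$. This remains true if the noise is known to be Gaussian.

For disturbances confined to a Euclidean ball at each of $N$ instants, this factor is $O(\ln 2N)$. It is natural to ask whether time invariance removes the dependence on $N$.

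Consider the system
$$x_t=\sum_{j\ge0}\Phi_j\rho_{t-j},\qquad y_t=\sum_{j\ge0}\Psi_j\rho_{t-j},\qquad \rho_t=\mathrm{col}[w_t,v_t],\quad t\in\mathbb Z, \tag{8}$$
with absolutely summable matrix coefficients. The disturbance $w$ is nonrandom, and $\|w_t\|\le1$. The noise $v$ is centered and uncorrelated in time, with $\mathsf{cov}\,v_t=I$. Its law is otherwise arbitrary.

A *smoother* is a sequence of Borel functions $f_t$, each depending on finitely many observations. It is a *filter* if $f_t$ uses only $y_s$ with $s\le t$. Its risk is
$$\mathfrak D(f)=\limsup_{N\to\infty}\ \sup_{w,v}\ \frac1N\sum_{t=1}^N\mathsf E\|f_t-x_t\|^2.$$

**Theorem 5.** For every system (8), the infimum of $\mathfrak D$ over linear time-invariant smoothers is at most three times its infimum over all smoothers.

**Theorem 6.** For every $\eta>0$ there is a system (8), with finite impulse response and nondegenerate additive white observation noise, such that:

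1) every linear filter, time-varying or not, has $\mathfrak D\ge1/96$;

2) some nonlinear filter has $\mathfrak D\le\eta$.

The dimensions of this system grow as $\eta\downarrow0$. Its nonlinear filter learns from the past which few noisy channels are worth using. In contrast, one weight fixed in advance suffices in Theorem 1. No analogue of formula (4) for the summed filtering error is claimed.

## APPENDIX. PROOFS

The minimax theorem is used in the following form (Sion, 1958). Let a function on a product of convex sets be convex and continuous in the minimized variable, and concave and continuous in the maximized one. If the latter ranges over a compact set, then $\inf\max=\max\inf$.

### A.1. Auxiliary results

For any estimator and any nonnegative loss, replacing $\mathcal R$ by $\mathcal R^\downarrow$ does not change the worst-case risk. To see this, let $\mathsf{cov}\,\xi=S\le R\in\mathcal R$. With probability $1/n$, add to $\xi$ an independent $N(0,n(R-S))$ vector. The new covariance is $R$, and the new risk is at least $1-1/n$ times the old one.

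The worst-case risk also bounds the risk under any random $\theta\in\mathcal M$ independent of $\xi$.

Call a random pair $(h,e)$ *admissible* if it is symmetrically distributed, takes finitely many values in $\mathcal C(0)$, and satisfies $\mathsf E ee^\top\in\mathcal R^\downarrow$. Then
$$\Omega=\max\{\mathsf E\|\Phi(h+e)\|^2:\ (h,e)\text{ is admissible}\}. \tag{9}$$
Indeed, the second moments of an admissible pair satisfy (3). Conversely, given (3), take a symmetric finitely valued $h\in\mathcal M$ with $\mathsf Ehh^\top=T$. Put $e=C^\top T^+h+e'$, where $e'$ is independent, symmetric and finitely valued, with covariance $S-C^\top T^+C$. This pair has the prescribed moments, which force $e\in\mathcal L$ and $\Psi(h+e)=0$.

**Lemma 1.** Let $(h_i,e_i)$, $i=1,\dots,k$, be independent copies of a centered square-integrable pair with $\Psi(h+e)=0$. If $\rho=h_1-e_2-\dots-e_k$, then for every $f$
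$$\mathsf E\|f(\Psi\rho)-\Phi\rho\|^2\ge(1-1/k)\,\mathsf E\|\Phi(h+e)\|^2.$$

*Proof.* Put $s=\sum_ie_i$ and $X_i=\Phi(h_i+e_i)$. Then $\Psi\rho=-\Psi s$, and the error equals $u-X_1$ with $u=f(-\Psi s)+\Phi s$. The vector $u$ is invariant under permutations of the pairs. Writing $\bar X$ for the average of the $X_i$, one obtains
$$\mathsf E\|u-X_1\|^2=\frac1k\sum_i\mathsf E\|u-X_i\|^2\ge\frac1k\sum_i\mathsf E\|\bar X-X_i\|^2=\Big(1-\frac1k\Big)\mathsf E\|X_1\|^2.\qquad∎$$

**Lemma 2.** Let $\varphi\ge0$ be an even function on $\mathcal C(0)$. If the supremum $\Omega_\varphi$ of $\mathsf E\varphi(h,e)$ over admissible pairs is finite, then
$$\Omega_\varphi=\min_{Q\ge O}\Big\{\sup_{\mathcal C(0)}\big(\varphi(h,e)-\|e\|_Q^2\big)+r(Q)\Big\}.$$

*Proof.* The case $\mathcal L=\{0\}$ is immediate. Otherwise, consider the convex set of pairs consisting of a symmetric finitely supported law on $\mathcal C(0)$ and a matrix $R\in\mathcal R$. The problem is to maximize a linear functional on this set subject to $\mathsf Eee^\top\le R$, regarded as an inequality on $\mathcal L$.

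An average of finitely many elements of $\mathcal R$ is positive definite on $\mathcal L$. Together with the point mass at zero, it satisfies the constraint strictly. Lagrange duality under this Slater condition gives the formula, with the minimum attained. ∎

### A.2. Proof of Theorem 1

Take an optimal pair in (9) and apply Lemma 1 with $k=2$, $\theta=h_1$ and $\xi=-e_2$. This gives $J^*\ge\Omega/2$. Relation (5) is Lemma 2 with $\varphi=\|\Phi(h+e)\|^2$.

Write $Q=\hat Q$ and $c=c(\hat Q)$. Fix $y$ with $\mathcal C(y)\neq\varnothing$. Let $V(u)$ be the supremum in (6), and let $V_n(u)$ be the same supremum restricted to $\|\xi\|\le n$. For large $n$ the restricted set is nonempty and compact. The minimax theorem, over probability measures $\pi$ on this set, gives
$$m_n:=\min_uV_n(u)=\max_\pi\big\{\mathsf E_\pi\|\Phi\rho-\mathsf E_\pi\Phi\rho\|^2-\mathsf E_\pi\|\xi\|_Q^2\big\}.$$

Take two independent draws from $\pi$, and put $h=(\theta-\theta')/2$ and $e=(\xi-\xi')/2$. Then $(h,e)\in\mathcal C(0)$, so
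$$\mathsf E_\pi\|\Phi\rho-\mathsf E_\pi\Phi\rho\|^2=2\,\mathsf E\|\Phi(h+e)\|^2\le2c+2\,\mathsf E\|e\|_Q^2\le2c+\mathsf E_\pi\|\xi\|_Q^2.$$
Thus the nondecreasing sequence $m_n$ is bounded by $2c$.

The function $V_n(u)-\|u\|^2$ is convex. Hence the minimizer $u_n$ of $V_n$ is unique, and for $k\ge n$
$$\|u_k-u_n\|^2\le V_n(u_k)-m_n\le m_k-m_n.$$
It follows that $u_n$ converges to a point $\hat x$ with $V_n(\hat x)\le\lim_km_k$ for all $n$. This point is the unique minimizer of $V=\sup_nV_n$, and $V(\hat x)\le2c$. Each $V_n$ is continuous in $u$ and upper semicontinuous in $y$, so $u_n$ and $\hat x$ are Borel functions of $y$.

The true input belongs to $\mathcal C(y)$. Therefore $\|\hat x-x\|^2\le2c+\|\xi\|_Q^2$, and the risk is at most $2c+r(Q)\le2\Omega$. Sharpness is shown in Example 5.3. ∎

### A.3. Proof of Theorem 2

For each feasible $\theta$, the minimum of $\|\xi\|_Q^2$ is attained and is a quadratic function of $y-\Psi\theta\in\Psi\mathcal L$. Since $\mathcal M$ is compact, minimizers exist. They form a closed convex set. Its least-norm element is Borel in $y$, being the limit of the Tikhonov-regularized minimizers.

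The convex set $\mathcal C(y)$ contains the true pair $(\theta,\xi)$, so the projection inequality gives $\|\xi-\xi_Q\|_Q\le\|\xi\|_Q$. The pair $(h,e)=\frac12(\theta-\theta_Q,\xi-\xi_Q)$ therefore satisfies
$$(h,e)\in\mathcal C(0),\qquad x-\hat x_Q=2\Phi(h+e),\qquad \|e\|_Q\le\tfrac12\|\xi\|_Q. \tag{10}$$
For $Q=\hat Q$, this yields $\|x-\hat x_Q\|^2\le4c(Q)+\|\xi\|_Q^2$, which proves 1).

For 2), put $\varphi=\ell(|\Phi(h+e)|/2)$. For an admissible pair, the inputs $\rho=h$ and $\rho=-e$ produce the same observation $y$. By the triangle inequality,
$$\ell(|f(y)-\Phi h|)+\ell(|f(y)+\Phi e|)\ge\varphi(h,e).$$
Hence $\Omega_\varphi$ is at most twice the minimax risk, which may be assumed finite. Take $Q$ from Lemma 2. By (10), $\mathsf E\ell(|x-\hat x_Q|/4)\le\Omega_\varphi$. ∎

### A.4. Proof of Theorem 3

*Upper bound.* Let $T,R$ solve (2). Take independent $\theta\sim N(0,T)$ and $\xi\sim N(0,R)$, and put
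$$h=\theta-\mathsf E[\theta\mid y],\qquad e=\xi-\mathsf E[\xi\mid y].$$
Then $\Psi(h+e)=0$, $\mathsf Ehh^\top\le T$, $\mathsf Eee^\top\le R$ and $\mathsf E\|\Phi(h+e)\|^2=\hat J$. The second moments of this pair, divided by $\lambda$, satisfy (3). Therefore $\hat J\le\lambda\Omega\le2\lambda J^*$.

*Lower bound.* The case $\lambda=1$ is trivial. Otherwise take $1\le\mu<\lambda$ and $T\in\mathcal T^\downarrow\setminus\mu\mathcal T$. Separation gives a symmetric matrix $W$ such that
$$\mathrm{tr}[WT]>\mu a,\qquad a=\max_{\theta\in\mathcal M}\theta^\top W\theta\ge0.$$
Let $\Pi$ project onto the positive eigenspace of $T^{1/2}WT^{1/2}$, and put $T'=T^{1/2}\Pi T^{1/2}$. Then $T'\in\mathcal T^\downarrow$, $\mathrm{tr}[WT']>\mu a$, and the form $W$ is nonnegative on $\mathrm{im}[T']$.

Choose $\mathcal R=\{O\}$ and $\ker[\Psi]=\mathrm{im}[T']$. Choose $\Phi$ with $\|\Phi h\|^2=h^\top Wh$ on this subspace. Then $J^*\le2\Omega\le2a$, whereas every linear estimator has risk at least
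$$\mathrm{tr}[(\Phi-F\Psi)T'(\Phi-F\Psi)^\top]=\mathrm{tr}[WT']>\mu a.$$
The upper bound implies $J^*>0$, so $\hat J/J^*>\mu/2$.

*Bounds on $\lambda$ and $\tau$.* If $O\le T'\le T\in\mathcal T$, Jensen's inequality gives $\mathsf E\|g_{T'}\|_{\mathcal M}^2\le\tau$. Since $gg^\top\in\|g\|_{\mathcal M}^2\mathcal T$, averaging yields $T'\in\tau\mathcal T$.

For an ellipsoid $\{\theta^\top S\theta\le1\}$, one has $\mathcal T=\{T\ge O:\mathrm{tr}[ST]\le1\}$, so $\lambda=1$. For $k$ ellipsoids, $\|g\|_{\mathcal M}^2=\max_jg^\top S_jg$ and $\mathrm{tr}[S_jT]\le1$. Thus $\mathsf E\exp(g_T^\top S_jg_T/4)\le\sqrt2$, and Jensen's inequality gives $\tau\le4\ln(\sqrt2\,k)$. ∎

### A.5. Proof of Theorem 4

As in Juditsky and Nemirovski (2018), a Gaussian prior is used. Relation (2) holds with $F$ restricted to block lower triangular matrices. Let $T,R$ solve it. Take independent $\theta\sim N(0,T/(3\tau))$ and $\xi\sim N(0,R)$. By Markov's inequality, $p=\mathsf P\{\theta\in\mathcal M\}\ge2/3$.

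Let $\sigma_i^2$ be the conditional variance of the $i$th coordinate of $x$, given the observations available for it. Since $\tau\ge1$, one has $\sum_i\sigma_i^2\ge\hat J/(3\tau)$.

If $\sigma_i>0$, the error $\Delta_i$ of any filter has density at most $(2\pi\sigma_i^2)^{-1/2}$. The $u$-quantile of $|\Delta_i|$ is then at least $u\sigma_i\sqrt{\pi/2}$. Consequently,
$$\mathsf E[\Delta_i^2\mid\theta\in\mathcal M]\ge\frac1p\int_0^p\frac\pi2\sigma_i^2u^2\,du\ge\frac{2\pi}{27}\sigma_i^2.$$
Summation gives $J^*\ge2\pi\hat J/(81\tau)\ge\hat J/(13\tau)$. ∎

### A.6. Proof of Theorem 5

Let $\Phi(\omega),\Psi(\omega)$ be the transfer functions, and let $d\omega$ denote normalized Lebesgue measure on the circle. For a matrix trigonometric polynomial $F$, write $E=[E_w,E_v]=\Phi-F\Psi$. If $F$ has real coefficients, the corresponding smoother has risk at most
$$\gamma(F)=\max_\omega\|E_w\|^2+\int\|E_v\|_2^2\,d\omega.$$
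This follows from Parseval's identity, because setting $w=0$ outside $[1,N]$ changes the summed error by $o(N)$ uniformly in $w$. Put $\gamma=\inf_F\gamma(F)$. By convexity and conjugation symmetry, allowing complex coefficients does not change $\gamma$.

One has $\gamma(F)=\max\int\mathrm{tr}[E\,dS\,E^*]$, where $dS=\mathrm{diag}[dS_w,I\,d\omega]$ and $S_w$ ranges over positive matrix measures of total trace at most one. This set is weakly compact. The minimax theorem therefore gives an $S$ for which the infimum of the integral over $F$ equals $\gamma$.

Write $dS=K\,d\nu$ with $\nu=\mathrm{tr}\,S$, and put
$$K^0=K-K\Psi^*(\Psi K\Psi^*)^+\Psi K.$$
Then $O\le K^0\le K$ and $\Psi K^0=O$. The pointwise minimum of $\mathrm{tr}[EKE^*]$ over $F$ is $\mathrm{tr}[\Phi K^0\Phi^*]$. Truncating the pointwise minimizer and approximating it in $L^2(\nu)$ by polynomials gives
$$\gamma=\int\mathrm{tr}[\Phi K^0\Phi^*]\,d\nu.$$

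Let $k_j=\mathrm{col}[k_j^w,k_j^v]$ be the columns of $(K^0)^{1/2}$. For $\varepsilon>0$, put
$$m_j=\|k_j^w\|^2+\varepsilon\|k_j^v\|^2,\qquad \kappa=1+\varepsilon\dim v_t.$$
The measure $m_j\,d\nu/\kappa$ on pairs $(j,\omega)$ has total mass at most one. Draw $(j,\omega)$ from it and set $g=k_j(\omega)/\sqrt{m_j(\omega)}$, with $g=0$ on the remaining event. For an independent uniform phase $\phi$, define
$$\mathrm{col}[h_t,e_t]=\mathrm{Re}\big(e^{i(\omega t+\phi)}g\big).$$

This input is centered, satisfies $\|h_t\|\le1$, and produces $y=0$. Its signal has $\mathsf E\|x_t\|^2=\gamma/(2\kappa)$ for all $t$. Since $K^0\le K$, the sequence $e$ has covariance at most $I/2$.

Take three independent copies and put $w=h^{(1)}$ and $v=-e^{(2)}-e^{(3)}$. Then $\mathsf{cov}\,v\le I$. The covariance-completion argument of Section A.1 and Lemma 1 apply unchanged to sequences. With $k=3$, they show that every smoother has risk at least $\gamma/(3\kappa)$. Let $\varepsilon\downarrow0$. ∎

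### A.7. Proof of Theorem 6

Complex vectors are identified with real vectors of twice the dimension.

*Step 1: the system.* On the unit circle, the polynomial $p(z)=1+z+z^2-z^3+z^4$ satisfies
$$|p(e^{i\omega})|^2=5+2\cos2\omega+2\cos4\omega\ge11/4.$$
Following the product construction of Carroll *et al.* (1977), put $D=5^n$, $\beta=(4/11)^{n/2}$ and
$$\sum_{j=0}^{D-1}u_jz^j=\beta\prod_{k=0}^{n-1}p(z^{5^k}).$$
Then $|u_j|=\beta$, while this polynomial has modulus at least one on the circle.

Choose $n$ and $\delta$ with $1/\delta\in\mathbb N$, and then an integer $d$, so that
$$\eta_0:=7\delta+24\beta+768D/(\delta^3d)<\eta.$$
Choose unimodular $\chi_1,\dots,\chi_d$ whose arguments, together with $2\pi$, are rationally independent. Put $\Lambda=\mathrm{diag}[\chi_\alpha]$. By Kronecker's theorem the powers of $(\chi_\alpha)$ are dense in the torus. Hence there is an integer $P$ such that
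$$\max_{0\le j<P}\Big|\sum_\alpha\chi_\alpha^jz_\alpha\Big|\ge\tfrac12\|z\|_1\qquad\text{for all }z\in\mathbb C^d. \tag{11}$$
Let $L\ge2P\sqrt d$ be a multiple of $4/\delta$, and put $m=\delta L/4$ and $b=DL$.

For $\mathbb C^d$-valued sequences, define
$$(Uz)_t=\sum_{j=0}^{D-1}u_jz_{t-jL},\qquad (Gz)_t=\mathrm{col}\Big[z_t,\ L(z_t-\Lambda z_{t-1}),\ \sum_\alpha z_{\alpha,t}\Big].$$
Let $w_t=\mathrm{col}[w_t',w_t'']$, with both parts in $\mathbb C^{2d+1}$. Denote their first $d$ coordinates by $z_t$ and $\zeta_t$, respectively. The system is
$$\begin{aligned}
x_t&=\zeta_{t-2b},\\
y^0&=\mathrm{col}[w'-Gz,\ w''-G\zeta,\ \zeta-Uz]+\varepsilon v^0,\\
y_t^1&=\zeta_t+\sqrt{L/d}\;v_t^1,\\
y_t^2&=\zeta_{t-2b-L}+\varepsilon v_t^2.
\end{aligned}$$
The number $\varepsilon>0$ is chosen in Step 4.

*Step 2: linear filters.* Put $g_t=\max\{0,1-|t-L|/L\}$, so that $\sum_tg_t=L$. Let $\zeta^\alpha_t$ have coordinate $\alpha$ equal to $\chi_\alpha^tg_t$ and all other coordinates zero. Define
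$$h^\alpha=\mathrm{col}[GU^{-1}\zeta^\alpha,\ G\zeta^\alpha],\qquad e^\alpha=\mathrm{col}[0,-\sqrt{d/L}\,\zeta^\alpha,0].$$
The scalar convolution $U^{-1}$ is a contraction on $\ell_2$ and commutes with $G$. Also $\|G\zeta^\alpha\|_{\ell_2}^2=2\sum_tg_t^2+2L\le4L$. Hence
$$\|h^\alpha\|_{\ell_2}^2\le8L,\qquad \sum_t\|e_t^\alpha\|=\sqrt{dL}.$$
The input $(w,v)=(h^\alpha,e^\alpha)$ produces $y_t=0$ for all $t\le2b+L$, whereas
$$\sum_{t\le2b+L}\|x_t\|^2=\sum_{j=1}^L(j/L)^2\ge L/3.$$

Write the error of a linear filter at a fixed instant as $\mathsf Aw+\mathsf Bv$, and let $S$ be the time shift. Apply this error to the shifts of the above inputs that are still unobserved at that instant. This gives
$$\frac{dL}3\le2\sum_{\alpha,s}\|\mathsf AS^sh^\alpha\|^2+2\sum_{\alpha,s}\|\mathsf BS^se^\alpha\|^2. \tag{12}$$
The sequences $e^\alpha$ occupy disjoint coordinates. By Young's inequality, the last sum is at most $dL\|\mathsf B\|_2^2=dL\,\mathsf E\|\mathsf Bv\|^2$.

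Regard $h^\alpha$ as a real vector sequence with Fourier transform $\hat h^\alpha$. Draw $(\alpha,\omega)$ from the measure $\|\hat h^\alpha(\omega)\|^2d\omega/(8dL)$, whose total mass is at most one. With an independent uniform phase $\phi$, put
$$w_t=\mathrm{Re}\big(e^{i(\omega t+\phi)}\hat h^\alpha(\omega)/\|\hat h^\alpha(\omega)\|\big),$$
and put $w=0$ on the remaining event. Every realization is feasible. By Parseval's identity, the first sum in (12) equals $16dL\,\mathsf E\|\mathsf Aw\|^2$.

For white noise $v$ independent of $w$, (12) now gives $\mathsf E\|\mathsf Aw+\mathsf Bv\|^2\ge1/96$. The input law does not depend on the instant, so 1) follows.

*Step 3: a nonlinear filter for $\varepsilon=0$.* The filter works in blocks of length $b$. It suffices to estimate $\zeta_s$ at time $s+2b$ for $1\le s\le b$. At that time, $y^0$ and $y^1$ are known on the window $[-b,b+L]$, and $\zeta_1,\dots,\zeta_{s-L}$ are known from $y^2$.

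Let $\widetilde w$ be the least-norm feasible disturbance segment that gives the observed $y^0$ on this window. It is nonrandom, because $w$ is. Subtract its contribution from the observations, and add its signal back to the final estimate. In the rest of this step, $z$ and $\zeta$ refer to $w-\widetilde w$.

On the window, $\zeta=Uz$ and $\|(Gf)_t\|\le2$ for $f\in\{z,\zeta\}$. Hence, for $|s|\le b$ and $0\le j\le L$,
$$\|f_{s+j}-\Lambda^jf_s\|\le2j/L,\qquad \|f_s\|_1\le6. \tag{13}$$
The second bound follows from the first and (11), since $\frac12\|f_s\|_1\le2+2P\sqrt d/L\le3$.

Let $s_\alpha$ be the first $s\in[1,b]$ with $|\zeta_{\alpha,s}|>\delta$, or $\infty$ if there is none. The set $\mathcal A=\{\alpha:s_\alpha<\infty\}$ is nonrandom. By (13), each coordinate in $\mathcal A$ exceeds $\delta/2$ in modulus at one of the instants $m,2m,\dots,b$. At each such instant, at most $12/\delta$ coordinates do so. Therefore
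$$|\mathcal A|\le48D/\delta^2.$$

Estimate $\zeta_{\alpha,s}$ by
$$\frac1m\sum_{j=0}^{m-1}\chi_\alpha^{-j}y^1_{\alpha,s+j}\quad\text{if }s\ge s_\alpha+L,$$
and by zero otherwise. The condition $s\ge s_\alpha+L$ can be checked at time $s+2b$, so the rule is causal. Its error has three parts.

a) *Coordinates with $s<s_\alpha$.* Their total squared error is at most $\delta\|\zeta_s\|_1\le6\delta$.

b) *Coordinates with $s_\alpha\le s<s_\alpha+L$.* Here
$$|\zeta_{\alpha,s}|^2\le2|\zeta_{\alpha,s}|\le2\beta\sum_{j=0}^{D-1}|z_{\alpha,s-jL}|.$$
For fixed $\alpha$, all the indices $s-jL$ that occur are distinct and lie in $(-b,b]$. The sum over $\alpha$ and over the whole block is thus at most $2\beta\sum_{-b<t\le b}\|z_t\|_1\le24\beta b$.

c) *Coordinates with $s\ge s_\alpha+L$.* By (13), their bias vector has norm at most $\delta/2$. The noise in each has second moment at most $(L/d)(2/m)=8/(\delta d)$. Their total mean-square error is at most
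$$\delta^2/2+16|\mathcal A|/(\delta d)\le\delta+768D/(\delta^3d).$$

The average error over the block is therefore at most $\eta_0$. The only property of the noise used here is $\mathsf Evv^\top\le I$.

*Step 4: nondegenerate noise.* One block involves only finite segments of $w$ and $v$. Let $\mathcal Q$ be the set of joint laws of these segments such that $\|w_t\|\le1$ and $\mathsf E[vv^\top\mid w]\le I$. The latter condition means that
$$\mathsf E[\psi(w)(a^\top v)^2]\le\|a\|^2\,\mathsf E\psi(w)$$
for all vectors $a$ and all continuous $\psi\ge0$. Thus $\mathcal Q$ is convex, tight and weakly closed, hence compact.

By conditioning on $w$, Step 3 bounds the average block error by $\eta_0$ for every law in $\mathcal Q$. Under each fixed law, the estimates can be approximated in $L^2$ by bounded continuous functions of the same observations. For such filters the error is convex in the filter. It is also affine and weakly continuous in the law, because $x$ is bounded. The minimax theorem therefore gives one bounded continuous block filter whose maximal error over $\mathcal Q$ is less than $\eta$.

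By tightness and uniform continuity on compact sets, this bound persists for all sufficiently small $\varepsilon>0$. Repeating the filter on consecutive blocks proves 2). ∎

## REFERENCES

Carroll, F.W., D. Eustice and T. Figiel (1977). The minimum modulus of polynomials with coefficients of modulus one. *J. London Math. Soc.*, **16**, 76–82.

Csiszár, I. and P. Narayan (1988). The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Trans. Inform. Theory*, **34**, 181–193.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

Donoho, D.L. and I.M. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, **99**, 277–303.

Juditsky, A. and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, **46**, 1603–1629.

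Kirszbraun, M.D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, **22**, 77–108.

Maurey, B. (1974). Un théorème de prolongement. *C. R. Acad. Sci. Paris, Sér. A*, **279**, 329–332.

Micchelli, C.A. and T.J. Rivlin (1977). A survey of optimal recovery. In: *Optimal Estimation in Approximation Theory*, 1–54. Plenum, New York.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, **69**.

Pankov, A.R. and K.V. Siemenikhin (PS). Minimax parameter estimation for singular linear multivariate models with mixed uncertainty. Conference paper.

Peng, T., A. Prasadan and M. Neykov (2026). Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

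Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, **8**, 171–176.
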